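# A DERIVATIVE-FREE PROJECTION ALGORITHM WITH SUBQUADRATIC EVALUATION COMPLEXITY FOR SPARSE CONSTRAINED EQUATIONS UNDER THE MINTY CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study convex constrained equations whose mapping is Lipschitz continuous and satisfies the Minty condition, a weak form of monotonicity. Projection methods reach residual $\varepsilon$ on such problems in $O(\varepsilon^{-2})$ evaluations. We prove that sparsity alone lowers this exponent. If the sparsity pattern is known and has bounded degree, and each equation involves at most $s$ variables, a deterministic method needs only $\varepsilon^{-2s/(s+1)}$ evaluations, up to logarithms of the dimension and accuracy. For block diagonal mappings with blocks of size $s$, the deterministic exponent is exactly $2s/(s+2)$. A further lower bound shows that the saving in the exponent is at most of order $1/s$, even for randomised methods and without constraints. The bounds count evaluations only, not arithmetic operations.

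**Keywords:** nonlinear equations, projection method, Minty condition, sparsity, evaluation complexity

---

## 1. INTRODUCTION

This article concerns the number of evaluations of $T$ needed to solve

$$T(x)=0,\quad x\in\Lambda, \tag{1}$$

where $\Lambda\subseteq\mathbb R^n$ is closed and convex and $T:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz. Large problems of this kind are commonly treated by derivative-free methods built on the projection step of Solodov and Svaiter (1999). Zhang and Zhou (2006) combined that step with spectral gradient directions. Muangchoo (2021) combined it with a hybrid conjugate gradient direction, and replaced monotonicity by the requirement that solutions $x^*$ satisfy the Minty condition

$$\langle T(x),x-x^*\rangle\ge0\quad\text{for all }x\in\mathbb R^n. \tag{2}$$

Let $R$ bound the distance from the starting point to $x^*$. Under (2), projection steps find $x\in\Lambda$ with $\|T(x)\|\le\varepsilon$ in $O((LR/\varepsilon)^2)$ evaluations. See Dang and Lan (2015) and Diakonikolas et al. (2021) for the corresponding extragradient bounds. Faster methods are known for unconstrained monotone problems (Yoon & Ryu, 2021). They are also known for variational inequalities under the Minty condition when derivatives are Lipschitz (Lin & Jordan, 2025), or when polynomial dependence on $n$ is acceptable (Anagnostides et al., 2025).

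None of these bounds uses sparsity, although large systems are typically sparse. Of the nine test problems in Muangchoo (2021), six are diagonal and two are tridiagonal. Curtis et al. (1974) showed that a few evaluations estimate a sparse Jacobian, but this is local information and requires smoothness. Dong et al. (2022) obtained global bounds for sums of convex functions of few variables, each with its own oracle. Condition (2) provides neither smoothness nor convex pieces. It is a single inequality involving all the equations.

In this paper we show that sparsity nevertheless lowers the exponent of $LR/\varepsilon$, for every known pattern of bounded degree and every $\Lambda$. To our knowledge this is the first such result under (2). Up to logarithmic factors, Theorems 1–3 give the following exponents for deterministic methods.

| Structure of $T$ | Lower bound | Upper bound |
|---|---|---|
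| Diagonal | $2/3$ | $2/3$ |
| Block diagonal, blocks of size $s$ | $2s/(s+2)$ | $2s/(s+2)$ |
| Tridiagonal | $6/5$ | $3/2$ |
| $s$ variables per equation, bounded degree | $2s/(s+2)$ | $2s/(s+1)$ |

Theorem 4 gives the lower exponent $2-8/(s+3)$ for randomised methods with $\Lambda=\mathbb R^n$ and $s\ge2$. The optimal exponent is therefore $2-\Theta(1/s)$.

The main observation is that (2) can be applied after many distant, local changes of a trial point at once. Each local change of $T$ then becomes an approximate cutting plane in a space of bounded dimension. We predict $T$ from a coarse table and charge the prediction errors to these cuts.

Several tools are borrowed. Predictions are used as in Rakhlin and Sridharan (2013), and the iterate is chosen by a fixed point as in Vovk et al. (2005). Recording unreliable cuts in a log-concave density follows Paes Leme et al. (2022). Our block diagonal method adapts the use of the entropic barrier (Bubeck & Eldan, 2015) by Dong et al. (2022).

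Section 2 describes the algorithms and Section 3 proves the upper bounds. Section 4 constructs worst-case problems, and Section 5 concludes.

## 2. ALGORITHM

A method is given $\Lambda$, a point $x_0\in\Lambda$, the numbers $L,R,\varepsilon$ and the pattern defined below. One evaluation returns the exact vector $T(x)$ at any chosen $x\in\mathbb R^n$. All other computation is free.

We replace $T$ by $T(x_0+R\,\cdot)/(LR)$, and $\Lambda$ by the intersection of $(\Lambda-x_0)/R$ with the unit ball. Thus in the algorithms and their analysis $x_0=0$, $L=R=1$, and $\Lambda$ lies in the unit ball. We write $P_\Lambda$ for the projection onto $\Lambda$, and $y^-=\max\{-y,0\}$.

**Definition 1**

A *pattern* is a family of index sets $S_1,\dots,S_n$, each of size at most $s$, such that $T_k$ depends only on the variables in $S_k$. Distinct indices are *adjacent* if both lie in some $S_k\cup\{k\}$. The pattern has *degree* $d$, where $d\ge\max\{1,s-1\}$, if every index has at most $d$ neighbours. Let $N_i$ and $U_i$ be the sets of indices within graph distance $1$ and $2$ of $i$, respectively.

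**Tables.** Let $V_1,\dots,V_n\subset\mathbb R$ be lists of at most $p$ numbers each. Then $T$ can be *tabulated* on $\prod_iV_i$ with at most $2^{d+1}p^s$ evaluations.

To do so, pad the lists to length $p$ and colour the graph properly with $d+1$ colours. For each set of $s$ colours, run through all assignments of a list position to each of them, giving the other colours the first position. The indices in $S_k$ have distinct colours, so every combination of arguments of $T_k$ occurs.

**Envelopes.** For $u\in\mathbb R^n$ put $u^\sharp_i=\max_j(2d)^{-\operatorname{dist}(i,j)}|u_j|$. Then

$$|u_i|\le u_i^\sharp,\qquad u^{\sharp\sharp}=u^\sharp,\qquad u^\sharp_j\le2d\,u^\sharp_i\ \ (j\in N_i),\qquad\|u^\sharp\|^2\le2\|u\|^2. \tag{3}$$

The last bound holds because at most $d^l$ indices lie at distance $l$ from a given one.

The trial point associated with $x$ is $v(x)=x-T(x)/2$. With $C_1=1+2d\sqrt s$, sparsity and Lipschitz continuity give

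$$\max\{|T_i(x)-T_i(x')|,\ |v_i(x)-v_i(x')|\}\le C_1(x-x')^\sharp_i. \tag{4}$$

**Grids.** Let $D$ be the number of iterations, and set

$$\theta=D^{-1/s},\qquad\mathcal L=\log(3nD),\qquad r_0=n^{-1/2},\qquad C_2=12d^2C_1.$$

A *level* is a number $\ell=2^lr_0\le2$ with integer $l\ge0$. Define

$$\Gamma_\ell=\theta\ell\,\mathbb Z\cap[-C_2\ell,C_2\ell],\qquad\Gamma=\bigcup_\ell\Gamma_\ell.$$

For the iterates $x_t$, write $v_t=v(x_t)$ and $v_{-1}=v_0$. The list $V_{t,i}$ contains $v_{t,i}$ and $v_{t-1,i}$. For every level $\ell$, it also contains the points of $v_{0,i}+\Gamma_\ell$ within $C_2\theta\ell$ of $v_{t,i}$. For fixed $d$ we have $|\Gamma|=O(\mathcal L/\theta)$ and $|V_{t,i}|=O(\mathcal L)$.

**Prediction.** Let $b_{t,i}=\max\{r_0,|x_{0,i}|,\dots,|x_{t,i}|\}$. For a candidate $x\in\Lambda$ in iteration $t$, define, with componentwise maxima and minima,

$$r(x)=\max\{b_{t-1},|x|\}^\sharp,\qquad\rho(x)=(x-x_{t-1})^\sharp,\qquad m(x)=\min\{\rho(x),\theta r(x)\}.$$

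Let $\ell_i$ be the least level that is at least $r_i(x)$. Let $\hat x_i$ be a point of $\Gamma_{\ell_i}$ nearest to $x_i$. Breaking ties by a fixed rule, set

$$w_i(x)=\begin{cases}v_{t-1,i}&\text{if }\rho_i(x)<\theta r_i(x),\\ \text{the point of }v_{0,i}+\Gamma_{\ell_i}\text{ nearest to }v_i(\hat x)&\text{otherwise.}\end{cases}$$

The map $w$ takes finitely many values. Let $W_t(x)$ be the set of values that it takes in every neighbourhood of $x$ in $\Lambda$. The vectors $T(w)$ with $w\in W_t(x)$ are our predictions of $T(v(x))$.

**Stabilisers.** Each index $i$ has a *stabiliser*. It consists of a scale $q\in[r_0,1]$ and a probability density $\pi$, initially uniform, on

$$\Xi=\{(\xi_0,\xi')\in[0,1]\times\mathbb R^{U_i}:\|\xi'\|\le1\}.$$

Put $a=K\theta q^2$, $\eta=1/(6C_0)$ and $\beta=640C_0$. Here $C_0$ is the absolute constant of Lemma 1, and $K$ is a large constant depending only on $d$.

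Given $x$, let $u=\xi_0x_{U_i}-q\xi'$, a random vector under $\pi$. Define

$$\bar u=\mathbb Eu,\quad\Sigma=\operatorname{Cov}u+(q/D)^2I,\quad h=(\bar u^T\Sigma^{-1}\bar u)^{1/2},\quad F(x)=\frac{\eta a\,\Sigma^{-1}\bar u}{\max\{1,h\}}. \tag{5}$$

The map $F$ is continuous. We regard its values as vectors of $\mathbb R^n$ supported on $U_i$, and write $F_{t,i}$ for the map of index $i$ at the start of iteration $t$.

A stabiliser is *updated* at a point $x$ with a finite set $G\subset\mathbb R^{U_i}$ and a vector $E\in\mathbb R^{U_i}$ as follows. Choose $g\in G$ maximising $g^T\Sigma g$, and put $\sigma=(g^T\Sigma g)^{1/2}/a$. Multiply $\pi$ by $\exp Z$ and renormalise, where

$$Z(\xi)=\frac{\langle E-F(x),u\rangle-\beta\sigma\langle g,u\rangle^-}{a}. \tag{6}$$

Since $Z$ is concave, $\pi$ remains log-concave.

**Algorithm 1**

**Input.** An integer $D$ and $\gamma=K'\mathcal L\theta$, where $K'$ is a large constant depending only on $d$.

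**Step 0.** Tabulate $T$ on $\Gamma^n$, on $v_0+\Gamma^n$ and on $\prod_iV_{0,i}$. Start every stabiliser with scale $r_0$. Set $t=1$.

**Step 1.** Let $\Pi_t$ be the projection onto $\prod_i[-b_{t-1,i},b_{t-1,i}]$, and let

$$M_t(x)=\sum_iF_{t,i}(x)+\gamma(x-x_{t-1})+\gamma(x-\Pi_tx).$$

Find $x_t\in\Lambda$ and a convex combination $p_t=\sum_{w\in W_t(x_t)}\alpha_wT(w)$ such that

$$x_t=P_\Lambda[x_t-p_t-M_t(x_t)]. \tag{7}$$

**Step 2.** Evaluate $T(x_t)$, compute $v_t$, and tabulate $T$ on $\prod_iV_{t,i}$.

**Step 3.** Let $v_t^{A,w}$ agree with $w$ on the index set $A$ and with $v_t$ elsewhere. Put $A_i=\{j\in N_i:j<i\}$ and

$$G_{t,i}=\{T(v_t^{A,w})-T(v_t):A\subseteq N_i,\ w\in W_t(x_t)\},$$

$$E_{t,i}=\sum_w\alpha_w\big[T(v_t^{A_i,w})-T(v_t^{A_i\cup\{i\},w})\big].$$

For each $i$, if $r_i(x_t)$ is at most twice the scale of stabiliser $i$, update it at $x_t$ with $G_{t,i}$ and $E_{t,i}$. Otherwise replace it by a new stabiliser of scale $r_i(x_t)$.

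**Step 4.** If $t<D$, increase $t$ and go to Step 1. Otherwise return the iterate with the smallest residual.

**The block diagonal case.** Suppose the variables are partitioned into blocks $x^j$ of size at most $s$, and the corresponding block $T^j$ of $T$ depends only on $x^j$. Then a simpler method is available.

Put $\nu=\theta r_0/\sqrt D$ and $H=2s\log(2/\nu)$. For a point $z$ of block $j$, let $\mathbf n$ be the unit vector along $T^j(z-T^j(z)/2)$, and define the cut

$$\mathcal H_j(z)=\{y:\langle\mathbf n,z-y\rangle\ge\|T^j(z)\|/6-\nu\}.$$

If $T^j(z)=0$, let $\mathcal H_j(z)$ be the whole space. Two evaluations give one cut in every block.

Let $B_j$ be the ball of radius $2$ about the origin in block $j$. For a convex body $Q_j\subseteq B_j$, set

$$f_j(\zeta)=\log\frac{\int_{Q_j}\exp\langle\zeta,y\rangle\,dy}{\operatorname{vol}B_j},\qquad c_j=1-\frac{f_j^*}{H},\qquad\Psi(x)=\sum_j\frac{\|x^j\|^2+r_0^2}{c_j(x^j)}.$$

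Here $f_j^*$ is the convex conjugate of $f_j$, and $\Psi(x)=+\infty$ unless every $c_j(x^j)$ is positive.

**Algorithm 2**

**Input.** An integer $D$.

**Step 0.** Let $Q_j$ be the intersection of $B_j$ with the cuts $\mathcal H_j(z)$ for all $z$ with coordinates in $\Gamma$. Set $t=1$.

**Step 1.** Let $x_t$ minimise the convex function $\Psi$ over $\Lambda$.

**Step 2.** Replace each $Q_j$ by $Q_j\cap\mathcal H_j(x_t^j)$.

**Step 3.** If $t<D$, increase $t$ and go to Step 1. Otherwise return the iterate with the smallest residual.

## 3. GLOBAL CONVERGENCE AND COMPLEXITY

**Assumption 1**

(i) The mapping $T$ is $L$-Lipschitz on $\mathbb R^n$ and has a known pattern with parameters $s$ and $d$.

(ii) Problem (1) has a solution $x^*$ that satisfies (2) and $\|x^*-x_0\|\le R$.

Below, $C$ denotes constants depending only on $d$. Write $\varphi(z)=\langle T(z),z-x^*\rangle\ge0$. Since $\|T(v(x))-T(x)\|\le\|T(x)\|/2$, we have

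$$\langle T(v(x)),x-x^*\rangle\ge\varphi(v(x))+\tfrac14\|T(x)\|^2. \tag{8}$$

For $t\ge1$, let $r_t,\rho_t,m_t$ be the values of $r,\rho,m$ at $x_t$ in iteration $t$, and let $\tau_t=T(x_t)^\sharp$.

**Lemma 1**

There is an absolute constant $C_0\ge1$ such that every real log-concave random variable $X$ with standard deviation $\varsigma$ satisfies

$$\mathbb EX^-\ge\varsigma/8-|\mathbb EX|,\qquad\log\mathbb E\exp X\le\mathbb EX+C_0\varsigma^2\quad\text{if }C_0\varsigma\le1.$$

If $\varsigma>0$, each side of $\mathbb EX$ has probability at least $1/3$.

*Proof.* Assume $\varsigma>0$. We use three facts from Lovász and Vempala (2007, Section 5). Each side of the mean has probability at least $\exp(-1)$. The density is at most $1/\varsigma$. Finally, $\mathbb P(|X-\mathbb EX|>l\varsigma)\le2\exp(1-l)$.

The density bound gives $\mathbb E(X-\mathbb EX)^-=\frac12\mathbb E|X-\mathbb EX|\ge\varsigma/8$, which implies the first inequality. The second follows from the tail bound and $\exp y\le1+y+y^2\exp|y|$. ∎

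**Lemma 2**

Algorithm 1 is well defined and evaluates $T$ only in Steps 0 and 2. Every $w\in W_t(x_t)$ satisfies $w_i\in V_{t,i}$ and

$$|w_i-v_{t,i}|\le(C_1+1)m_{t,i}. \tag{9}$$

*Proof.* Fix $x\in\Lambda$ and omit the argument $x$ from $r,\rho,m$. Since $r_i\le\ell_i\le2r_i$, we have $|\hat x_i-x_i|\le\theta r_i$. By (3) and (4),

$$|v_i(\hat x)-v_i(x)|\le C_1\theta r_i,\qquad|v_i(\hat x)-v_{0,i}|\le2C_1r_i.$$

The second bound shows that rounding $v_i(\hat x)$ to $v_{0,i}+\Gamma_{\ell_i}$ moves it by at most $\theta r_i$. Also $|v_{t-1,i}-v_i(x)|\le C_1\rho_i$. In both cases of the definition of $w$ we obtain

$$|w_i(x)-v_i(x)|\le(C_1+1)m_i. \tag{10}$$

Step 0 provides $v(\hat x)$, and hence $w(x)$. We claim that $T_k(w(x))$ is also known before iteration $t$. If $\rho_i\ge\theta r_i$ for all $i\in S_k$, it is in the table on $v_0+\Gamma^n$. Otherwise (3) gives $\rho_i\le4d^2\theta r_i$ for all $i\in S_k$, so

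$$|w_i(x)-v_{t-1,i}|\le(C_1+1+4d^2C_1)\theta r_i\le C_2\theta\ell_i.$$

Thus $w_i(x)\in V_{t-1,i}$ for all $i\in S_k$, which proves the claim.

The map $W_t$ has nonempty values, finite range and closed graph, and $M_t$ is continuous. Kakutani's theorem therefore applies to

$$(x,p)\mapsto\{P_\Lambda[x-p-M_t(x)]\}\times\operatorname{conv}T(W_t(x))$$

on $\Lambda\times\operatorname{conv}T(w(\Lambda))$. It yields a solution of (7).

Passing to the limit in (10) gives (9). Along a subsequence on which $\ell_i$ is constant, the same limit shows that $w_i$ is either $v_{t-1,i}$ or a point of $v_{0,i}+\Gamma_{\ell_i}$ within $(C_1+1)\theta\ell_i$ of $v_{t,i}$. Hence $w_i\in V_{t,i}$, and Step 3 needs no further evaluations. ∎

The next lemma turns the global condition (2) into local cuts.

**Lemma 3**

Let $\chi=(d+1)^3$. In every iteration the following hold, with constants independent of $K$ and $K'$.

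(a) $T(v_t)-p_t=\sum_iE_{t,i}$, and $E_{t,i}\in\operatorname{conv}G_{t,i}-\operatorname{conv}G_{t,i}$.

(b) Every $g\in G_{t,i}$ is supported on $U_i$ and satisfies $\|g\|\le Cm_{t,i}$.

(c) There are numbers $\psi_{t,i}\ge0$ with $\sum_i\psi_{t,i}\le\chi\varphi(v_t)$ such that

$$\langle g,x_t-x^*\rangle^-\le\psi_{t,i}+Cm_{t,i}(\rho_{t,i}+\tau_{t,i})\quad\text{for all }g\in G_{t,i}.$$

*Proof.* (a) Change $v_t$ into $w$ one coordinate at a time, in increasing order. Changing coordinate $i$ affects only those $T_k$ with $i\in S_k$, and for these $S_k\subseteq N_i$. The resulting change of $T$ is therefore $T(v_t^{A_i\cup\{i\},w})-T(v_t^{A_i,w})$. Sum over $i$ and average over $w$. The second statement is immediate from the definitions.

(b) Changes inside $N_i$ affect only the components indexed by $U_i$. The norm bound follows from (9), (3) and Lipschitz continuity.

(c) Let $\psi_{t,i}$ be the maximum of $\varphi(v_t)-\varphi(v_t^{A,w})$ over $A\subseteq N_i$ and $w\in W_t(x_t)$. Taking $A=\emptyset$ shows that it is nonnegative.

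Partition the indices into $\chi$ classes so that distinct indices of one class are at distance at least $4$. The $k$-th term of

$$\varphi(z)=\sum_kT_k(z)(z_k-x_k^*)$$

depends only on the coordinates in $S_k\cup\{k\}$. This set meets $N_i$ for at most one $i$ of a given class. If we make the maximising changes for all $i$ of a class simultaneously, their effects on $\varphi$ therefore add.

By (2), the resulting value of $\varphi$ is nonnegative. So the sum of $\psi_{t,i}$ over each class is at most $\varphi(v_t)$.

Finally, let $z=v_t^{A,w}$ and $g=T(z)-T(v_t)$. Then

$$\varphi(z)-\varphi(v_t)=\langle g,x_t-x^*\rangle+\langle g,z-x_t\rangle+\langle T(v_t),z-v_t\rangle.$$

By (3), (4) and (9), the entries of $z-x_t$ on $U_i$ have size at most $C(m_{t,i}+\tau_{t,i})$, and those of $T(v_t)$ have size at most $C\tau_{t,i}$. The last two inner products are thus at most $Cm_{t,i}(m_{t,i}+\tau_{t,i})$ in absolute value. Since $m_{t,i}\le\rho_{t,i}$, (c) follows. ∎

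**Lemma 4**

The constant $K$ can be chosen so that, for every $i$,

$$\sum_{t=1}^D\langle E_{t,i}-F_{t,i}(x_t),x_t-x^*\rangle\le C\mathcal L\theta\big(r_{D,i}^2+\|x^*_{U_i}\|^2\big)+\sum_{t=1}^D\Big[\frac{\psi_{t,i}}{2\chi}+C\theta(\rho_{t,i}^2+\tau_{t,i}^2)\Big],$$

where $C$ does not depend on $K'$.

*Proof.* Consider one stabiliser of index $i$, with scale $q$. For the analysis, treat the iteration in which it is replaced as an update with $g=E=0$.

In every other update $r_{t,i}\le2q$. Hence $\|u\|\le Cq$ on $\Xi$, and $\|g\|,\|E\|\le C\theta q$ by Lemma 3. The quantities

$$\sigma,\qquad|\langle g,u\rangle|/a,\qquad|\langle E,u\rangle|/a,\qquad q\|g\|/a$$

are therefore at most $C/K$. Fix $K$ so that all four are at most $1/(3\beta\chi)$.

*One update.* We claim that

$$\log\mathbb E\exp Z\le-\sigma^2+1/D. \tag{11}$$

Write $Z=X_1-X_2-\beta\sigma X_3^-$, where $X_1,X_2,X_3$ are the inner products of $u/a$ with $E,F,g$, respectively. These variables are log-concave, being linear images of $\pi$. Put $h'=\min\{h,1\}$.

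By Lemma 3(a) and the choice of $g$, the variable $X_1$ has mean at most $2\sigma h$ and standard deviation at most $2\sigma$. By (5), $X_2$ has mean $\eta hh'$ and standard deviation at most $\eta h'$. Lemma 1 gives

$$\tfrac13\log\mathbb E\exp(3X_1)\le2\sigma h+12C_0\sigma^2,$$

$$\tfrac13\log\mathbb E\exp(-3X_2)\le-\eta hh'+3C_0\eta^2h'^2\le-\tfrac12\eta hh'.$$

The variable $X_3$ has $|\mathbb EX_3|\le\sigma h$ and standard deviation at least $\sigma-q\|g\|/(aD)\ge\sigma-1/D$. Since $\exp(-y)\le1-y/2$ on $[0,1]$ and $\beta\sigma\le1/3$, Lemma 1 gives

$$\tfrac13\log\mathbb E\exp(-3\beta\sigma X_3^-)\le-\tfrac12\beta\sigma\,\mathbb EX_3^-\le-40C_0\sigma^2+\sigma h+1/D.$$

By Hölder's inequality, $\log\mathbb E\exp Z$ is at most the sum of these three bounds, which is

$$3\sigma h-\tfrac12\eta hh'-28C_0\sigma^2+1/D.$$

If $h\ge1$, the first two terms have a nonpositive sum because $\sigma\le\eta/6$. If $h\le1$, their sum is at most $9\sigma^2/(2\eta)=27C_0\sigma^2$. This proves (11).

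*The life of one stabiliser.* Let $S=\sum_tZ_t$, the sum being over its life. By (11), the uniform average of $\exp S$ over $\Xi$ is at most $\exp(1-\sum_t\sigma_t^2)$.

Since $\|F\|\le aD/q$ and $\|u\|\le2$, we have $|S|\le J:=3D^2\sqrt n$. Fix $\xi\in\Xi$ and shrink $\Xi$ towards $\xi$ by the factor $1/J$. By concavity, $S\ge S(\xi)-2$ on the shrunken set, whose relative volume is $J^{-|U_i|-1}$. Hence

$$S(\xi)+\sum_t\sigma_t^2\le3+(|U_i|+1)\log J\le C\mathcal L.$$

Let $y=x^*_{U_i}$ and $\lambda=q/(q+\|y\|)$. Take $\xi=\lambda(1,y/q)$, so that $u=\lambda(x_t-x^*)_{U_i}$. Multiplying by $a/\lambda\ge a$ gives

$$\sum_t\langle E_t-F_t(x_t),x_t-x^*\rangle\le C\mathcal L\theta q(q+\|y\|)+\sum_t\big[\beta\sigma_t\langle g_t,x_t-x^*\rangle^--a\sigma_t^2\big].$$

The bracket vanishes in the replacement iteration. In the others, Lemma 3(c) gives

$$\langle g_t,x_t-x^*\rangle^-\le\psi_{t,i}+\delta,\qquad\delta=C\theta q(\rho_{t,i}+\tau_{t,i}).$$

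The bracket is then at most

$$\frac{\psi_{t,i}}{2\chi}+\frac{\beta^2\delta^2}{4a}\le\frac{\psi_{t,i}}{2\chi}+C\theta(\rho_{t,i}^2+\tau_{t,i}^2).$$

*All stabilisers of index $i$.* In a replacement iteration we omitted the term $\langle E_{t,i},x_t-x^*\rangle$. By Lemma 3 it is at most $C\theta r_{t,i}(r_{t,i}+\|y\|)$, and $r_{t,i}$ is the next scale. Successive scales more than double and never exceed $r_{D,i}$. Summing the geometric series completes the proof. ∎

**Theorem 1**

Suppose Assumption 1 holds and $0<\varepsilon\le LR$. With a suitable $D$, Algorithm 1 returns $x\in\Lambda$ with $\|T(x)\|\le\varepsilon$ after at most

$$C\Big(\frac{LR}{\varepsilon}\Big)^{\frac{2s}{s+1}}\log^{s+1}\frac{3nLR}{\varepsilon}$$

evaluations, where $C$ depends only on $d$.

*Proof.* We work in the normalised problem. Let $\Delta=\sum_t\|x_t-x_{t-1}\|^2$. Telescoping gives

$$\sum_t\langle x_t-x_{t-1},x_t-x^*\rangle\ge\tfrac12\Delta-\tfrac12.$$

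The $i$-th entry of $x_t-\Pi_tx_t$ has the sign of $x_{t,i}$ and size $b_{t,i}-b_{t-1,i}$. When it is nonzero, $|x_{t,i}|=b_{t,i}$. Hence

$$\sum_t\langle x_t-\Pi_tx_t,x_t-x^*\rangle\ge\sum_i\Big(\frac{b_{D,i}^2-r_0^2}{2}-b_{D,i}|x_i^*|\Big)\ge\tfrac14\|b_D\|^2-\tfrac32.$$

Equation (7) implies $\langle p_t+M_t(x_t),x_t-x^*\rangle\le0$. Together with Lemma 3(a), this gives

$$\sum_t\langle T(v_t),x_t-x^*\rangle\le\sum_{t,i}\langle E_{t,i}-F_{t,i}(x_t),x_t-x^*\rangle-\gamma\big(\tfrac12\Delta+\tfrac14\|b_D\|^2-2\big).$$

By Lemma 4, Lemma 3(c) and (3), the double sum is at most

$$C\mathcal L\theta(\|b_D\|^2+1)+\tfrac12\sum_t\varphi(v_t)+C\theta\Delta+C\theta\sum_t\|T(x_t)\|^2.$$

Choose $K'$ so that the terms in $\Delta$ and $\|b_D\|^2$ are absorbed by those with the factor $\gamma$. Take $D$ large enough that the last coefficient $C\theta$ is at most $1/8$. Bounding the left side below by (8), we obtain

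$$\sum_{t=1}^D\big(\varphi(v_t)+\|T(x_t)\|^2\big)\le C\mathcal L\theta. \tag{12}$$

Thus $\min_t\|T(x_t)\|^2\le C\mathcal LD^{-1-1/s}$. This is at most $\varepsilon^2$ for some $D$ of order $(\varepsilon^{-2}\log(3n/\varepsilon))^{s/(s+1)}$.

Step 0 costs at most $C(\mathcal L/\theta)^s=CD\mathcal L^s$ evaluations, and each iteration costs at most $C\mathcal L^s$. The stated bound follows. ∎

**Remark 1**

The exponent depends on $s$ only through the cost of tables. Suppose $T$ has a pattern of degree $d$ and is the sum of a known linear map and a map with at most $s'\ge1$ known variables per equation. Then Theorem 1 holds with $s'$ in place of $s$. For a known sparse linear map plus a diagonal nonlinearity, the bound is $LR/\varepsilon$ up to logarithms.

**Theorem 2**

Suppose Assumption 1 holds, $0<\varepsilon\le LR$, and $T$ is block diagonal with blocks of size at most $s$. With a suitable $D$, Algorithm 2 returns $x\in\Lambda$ with $\|T(x)\|\le\varepsilon$ after at most

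$$C\Big(\frac{LR}{\varepsilon}\Big)^{\frac{2s}{s+2}}\log^{s+1}\frac{3nLR}{\varepsilon}$$

evaluations, where $C$ depends only on $s$.

*Proof.* We may take $d=\max\{1,s-1\}$. Applying (2) at points that agree with $x^*$ outside one block shows that each block satisfies (2), and hence (8).

Since $\|T^j(z-T^j(z)/2)\|\le\frac32\|T^j(z)\|$, we get $\langle\mathbf n,z-x^{*j}\rangle\ge\|T^j(z)\|/6$. So $Q_j$ always contains the ball of radius $\nu$ about $x^{*j}$. Jensen's inequality on that ball gives $f_j^*(x^{*j})\le H/2$, and thus $\Psi(x^*)\le4$ throughout. Also $f_j^*\ge-f_j(0)\ge0$, so $c_j\le1$.

The function $f_j^*$ is smooth in the interior of $Q_j$ and tends to infinity at its boundary. Moreover, $\zeta=\nabla f_j^*(z)$ exactly when $z$ is the mean of the density proportional to $\exp\langle\zeta,\cdot\rangle$ on $Q_j$ (Bubeck & Eldan, 2015). In particular $x_t$ exists and $x_t^j\in Q_j$.

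For $y\in\mathcal H_j(z)$ we have $\|T^j(z)\|\le6\|y-z\|+6\nu$, and so $\|T^j(y)\|\le7\|y-z\|+6\nu$. Taking the grid point $z$ nearest to $x_t^j$ gives

$$\|T^j(x_t^j)\|^2\le C\theta^2(\|x_t^j\|^2+r_0^2). \tag{13}$$

Let $I_t=\{j:\|T^j(x_t^j)\|\ge6\nu\}$. Use primes for the functions after Step 2, and put

$$\zeta_j=\nabla f_j^*(x_t^j),\qquad p_j=\frac{(x_t^j,r_0)}{c_j(x_t^j)}.$$

For $j\in I_t$, the new cut lies in a halfspace with $x_t^j$ on its boundary. Lemma 1 then gives $f_j(\zeta_j)-f_j'(\zeta_j)\ge\log\frac32>\frac13$. For the other blocks this difference is nonnegative.

Now use $\|Y\|^2/c\ge2\langle p_j,Y\rangle-\|p_j\|^2c$, valid for $c>0$, and the Fenchel inequality at $\zeta_j$. They give

$$\Psi'(y)\ge\mathcal A(y)+\frac1H\sum_j\|p_j\|^2\big(f_j(\zeta_j)-f_j'(\zeta_j)\big),$$

where

$$\mathcal A(y)=\sum_j\Big[2\langle p_j,(y^j,r_0)\rangle-\|p_j\|^2\Big(1-\frac{\langle\zeta_j,y^j\rangle-f_j(\zeta_j)}H\Big)\Big].$$

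The same inequalities show that $\mathcal A\le\Psi$, with equality at $x_t$. So $\mathcal A$ is the tangent of $\Psi$ at $x_t$, and optimality gives $\mathcal A\ge\Psi(x_t)$ on $\Lambda$.

Hence iteration $t$ raises $\min_\Lambda\Psi$ by at least $\frac1{3H}\sum_{j\in I_t}(\|x_t^j\|^2+r_0^2)$. This minimum stays in $[0,4]$, so

$$\sum_t\sum_{j\in I_t}(\|x_t^j\|^2+r_0^2)\le12H.$$

With (13), we conclude that

$$\sum_t\|T(x_t)\|^2\le C\theta^2H+36Dn\nu^2\le C\mathcal L\theta^2.$$

Thus $D$ of order $(\varepsilon^{-2}\log(3n/\varepsilon))^{s/(s+2)}$ suffices. The number of evaluations is at most $2|\Gamma|^s+2D\le CD\mathcal L^s$. ∎

## 4. WORST-CASE PROBLEMS

We construct two families of problems, both with $x_0=0$. Each has a unique solution in $\Lambda$, so (2) holds at every solution, as Muangchoo (2021) assumes.

The first family uses a resisting oracle (Nemirovsky & Yudin, 1983) and a collision count in the manner of Johnson (1962). The second uses a chain argument of the kind in Carmon et al. (2020). For $\delta\ge0$, let $[y]_\delta$ be the median of $-\delta$, $y$ and $\delta$.

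**Problem 1** (block diagonal, with a subspace constraint)

Fix $s\ge1$. Put $M=8D$ and $\theta=\frac13(16D)^{-1/s}$, with $D$ so large that $\theta\le1/16$. Designate one of the $s$ positions in a block.

We need $k=D^{O(1)}$ matrices $A_1,\dots,A_k\in\mathbb R^{s\times2M}$, with designated rows $a_j^T$, such that for every unit vector $\omega$:

(a) $\frac1k\sum_j\|A_j\omega\|^2\le2s$;

(b) $\|A_j\omega\|\le3\theta$ for fewer than $k/(8D)$ indices $j$;

(c) $|a_j^T\omega|\le1/4$ for at most $k/4$ indices $j$.

Independent standard Gaussian matrices have these properties with positive probability. For fixed $\omega$, the events in (b) and (c) have probabilities at most $(3\theta)^s=1/(16D)$ and $1/5$. They are halfspace conditions on $A_j^TA_j$ and $a_ja_j^T$, so they form classes of VC dimension $O(M^2)$.

For such classes, $O(M^2D^2\log D)$ samples make all empirical frequencies accurate to $1/(32D)$ with probability at least $0.9$ (Vapnik & Chervonenkis, 1971). Property (a) follows from Markov's inequality, because $\mathbb E\|\frac1k\sum_jA_j^TA_j-sI\|_F^2=O(sM^2/k)$.

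The variables form blocks $x^{t,j}\in\mathbb R^s$, with *stages* $t=1,\dots,D+1$ and $j=1,\dots,k$. Let $\Lambda$ be the subspace of all $x$ of the form

$$x^{t,j}=A_j(y_{t-1},y_t),\qquad y_0,\dots,y_{D+1}\in\mathbb R^M.$$

The solution $x^*\in\Lambda$ will correspond to standard basis vectors $y_0^*,\dots,y_{D+1}^*$.

Given finite sets $Z_{t,j}\subset\mathbb R^s$, define $T$ on block $(t,j)$ as follows. Its designated component, with index $i$, is

$$T_i(x)=[x_i-x_i^*]_\delta,\qquad\delta=\min\{\theta,\operatorname{dist}(x^{t,j},Z_{t,j})\},$$

with $\delta=\theta$ if $Z_{t,j}$ is empty. Its other components are zero.

A median of $1$-Lipschitz functions is $1$-Lipschitz, so $L=1$. Condition (2) holds term by term, and $T(x^*)=0$. By (a), we may take $R=2\sqrt{sk(D+1)}$.

**Theorem 3**

Fix $s\ge1$ and let $LR/\varepsilon$ be sufficiently large. There is a subspace $\Lambda$ of a space of dimension polynomial in $LR/\varepsilon$ with the following property. Any deterministic method that finds $x\in\Lambda$ with $\|T(x)\|\le\varepsilon$, for every block diagonal $T$ with blocks of size $s$ satisfying Assumption 1, needs

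$$\Omega_s\big((LR/\varepsilon)^{2s/(s+2)}\big)$$

evaluations in the worst case. For $s=3$ the hard mappings can be taken tridiagonal.

*Proof.* Let a method query $z_1,\dots,z_{D-1}$ and return $z_D\in\Lambda$. We set $Z_{t,j}=\{z_l^{t,j}:l<t\}$ and fix $y_0^*$ and $y_{D+1}^*$ arbitrarily.

When $z_t$ is announced, the sets $Z_{t+1,j}$ are determined. Call a basis vector $y^\circ\in\mathbb R^M$ *bad* if there is a witness $\omega=(y,y')$ such that $\|y-y^\circ\|\le1/4$ and $\operatorname{dist}(A_j\omega,Z_{t+1,j})\le\theta$ for at least $k/2$ indices $j$.

We claim that some basis vector is not bad. Otherwise there are $M$ witnesses, at mutual distances at least $\sqrt2-\frac12>\frac23$. Let $n_j$ of them have images within $\theta$ of $Z_{t+1,j}$, and assign each of these to a nearest point of that set.

Since $|Z_{t+1,j}|\le D$, at least $n_j^2/D-n_j$ ordered pairs of distinct witnesses share a point. The average of $n_j$ over $j$ lies in $[M/2,M]$. So the average number of such pairs is at least $M^2/(4D)-M=M$.

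On the other hand, a pair sharing a point satisfies $\|A_j(\omega-\omega')\|\le2\theta\le3\theta\|\omega-\omega'\|$. By (b), the average number of such pairs is less than $M^2/(8D)=M$. This contradiction proves the claim.

Choose $y_t^*$ to be a basis vector that is not bad. This determines $T$ on stages $1,\dots,t$. On all later stages $T(z_t)$ vanishes, whatever the later choices, because the blocks of $z_t$ belong to the corresponding sets $Z$. All answers are therefore consistent with the final mapping.

Now let $x\in\Lambda$, with parameters $y_t$, satisfy $\|T(x)\|<\theta\sqrt k/2$. We show by induction that in every stage more than $k/2$ blocks have $\delta=\theta$. This holds in stage $1$, where the sets $Z$ are empty.

Suppose it holds in stage $t$. Fewer than $k/4$ blocks have residual $\theta$. Hence more than $k/4$ indices $j$ satisfy

$$|a_j^T(y_{t-1}-y_{t-1}^*,\,y_t-y_t^*)|<\theta.$$

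By (c), $\|y_t-y_t^*\|\le4\theta\le1/4$. For $t\le D$, the vector $y_t^*$ is not bad, so the statement holds in stage $t+1$.

At $z_D$, every block of stage $D+1$ has $\delta=0$. Consequently

$$\frac{\|T(z_D)\|}{LR}\ge\frac{\theta}{4\sqrt{s(D+1)}}=\Omega_s\big(D^{-1/2-1/s}\big).$$

Rescaling and solving for $D$ gives the bound.

If $T(x)=0$ and $x\in\Lambda$, the inner products above vanish for more than $k/2$ indices in every stage. Then (c) gives $x=x^*$, so the solution is unique. For $s=3$, designating the middle position makes $T$ tridiagonal. ∎

**Remark 2**

If $T$ is diagonal and monotone, simultaneous bisection encloses the relevant zeros of each component in an interval of approximate zeros. Logarithmically many evaluations then suffice for any $\Lambda$. The exponent $2/3$ for diagonal mappings is therefore due entirely to replacing monotonicity by (2).

**Problem 2** (banded, unconstrained)

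Fix $s\ge2$. Put $M=\lceil(2D^2)^{1/(s-1)}\rceil$ and $\theta=1/(2M)$. The variables form blocks $x^1,\dots,x^D\in\mathbb R^{s-1}$, and $\Lambda=\mathbb R^n$.

Draw $x^*$ uniformly from $\{1/M,2/M,\dots,1\}^n$. For an index $i$ in block $j$, set

$$T_i(x)=[x_i-x_i^*]_{\delta_j},\qquad\delta_1=\theta,\qquad\delta_{j+1}=\max\{0,\theta-\|x^j-x^{*j}\|_\infty\}.$$

Each equation involves at most $s$ variables. Assumption 1 holds with $d=3s$, $L=\sqrt s$ and $R=\sqrt{(s-1)D}$. Induction over the blocks shows that $x^*$ is the only zero.

**Theorem 4**

Fix $s\ge2$ and $d=3s$, and let $LR/\varepsilon$ be sufficiently large. Suppose a randomised method reaches $\|T(x)\|\le\varepsilon$ with probability at least $2/3$ on every unconstrained problem satisfying Assumption 1. Then its worst-case evaluation budget is

$$\Omega_s\big((LR/\varepsilon)^{2-8/(s+3)}\big).$$

*Proof.* Say that a point $z$ *guesses* block $j$ if $\|z^j-x^{*j}\|_\infty<\theta$. By induction over the blocks, any point with residual at most $\theta/4$ guesses every block.

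Fix the random choices of a method that queries $z_1,\dots,z_{D-1}$ and returns $z_D$. Run it with truncated answers, in which query $t$ receives the true blocks $1,\dots,t$ of $T$ and zeros elsewhere.

Then $z_t$ depends only on blocks $1,\dots,t-1$ of $x^*$. It therefore guesses a given block $j\ge t$ with probability at most $M^{-(s-1)}$. Hence, with probability at least $1/2$, no $z_t$ guesses a block $j\ge t$.

On that event the truncated answers are the true ones, and $z_D$ does not guess block $D$. Its residual then exceeds

$$\theta/4=\Omega_s\big(LR\,D^{-1/2-2/(s-1)}\big).$$

Averaging over the random choices gives one instance on which the method fails with probability at least $1/2$. Rescaling and solving for $D$ completes the proof. ∎

Taking $s=1+\lceil\log_2(2D^2)\rceil$ in Problem 2 gives $M=2$ and $D\ge c\,(LR/\varepsilon)^2/\log^2(LR/\varepsilon)$, with $c>0$ absolute. So the classical exponent $2$ cannot be lowered once each equation may involve logarithmically many variables.

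## 5. CONCLUSION

Under Lipschitz continuity and the Minty condition, every known sparsity pattern of bounded degree lowers the exponent in the evaluation complexity of constrained equations. With $s$ variables per equation the saving has order $1/s$, and this order is optimal. For block diagonal mappings the deterministic exponent is exactly $2s/(s+2)$.

Two limitations remain. We have not determined the exact exponent for overlapping patterns or for randomised methods. Also, Step 1 of Algorithm 1 is a fixed point problem for which we claim no efficient solver, so we do not know whether Theorem 1 can be achieved with polynomial arithmetic cost.
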